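# Polynomial Time in the Push-Sum Model: Anonymous Averaging and Optimization over Time-Varying Directed Networks with Bounded Delays

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Push-Sum asks very little of a network. Its agents are deterministic and anonymous, know only how many neighbours hear each broadcast, and see only the sum of the messages in their buffers. Its convergence time, however, can be exponential in the number of agents $n$. We show that this model admits polynomial-time algorithms.

We consider asynchronous time-varying directed networks that lose no messages, and in which all delays and the flooding time are at most $D$. Given $D$, the agents compute the exact average of integer inputs in time polynomial in $n$, $D$ and the input length. They use six distinct messages and $O(\log(nD))$ bits of memory beyond a constant multiple of the input length. If they are given no bound at all, their outputs still become exact in polynomial time, with messages and memory that grow logarithmically in the elapsed time.

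Polynomial bounds for convex optimization follow. On synchronous networks that are strongly connected in every round, given a bound on $n$ that is tight up to a constant, a smooth strongly convex problem with condition number $\kappa$ is solved in $O(n^2\sqrt\kappa\log(1/\varepsilon)+n^6\log n)$ rounds. On the same networks, if one agent is distinguished, the agents can determine $n$ and halt in $O(n^6\log n)$ rounds with no prior bound. The main tool is a maximum principle for integer weights, which solves the conservation equations of the network without storing them.

# CHAPTER 1
# Introduction

## 1.1 Motivation

Assran [1] studies Subgradient-Push when agents work at different speeds and messages are delayed. The analysis rests on a geometric rate for asynchronous Push-Sum. The constants in that rate involve $(N^{\rm out})^{n(\overline\tau+1)}$, where $N^{\rm out}$ is the largest out-degree and $\overline\tau$ is a delay bound. The thesis notes that such a bound says little about performance.

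A sharper analysis cannot remove the exponential dependence on $n$. The mass in Push-Sum follows a random walk, and a random walk on a directed graph may take exponentially long to mix. It is then natural to ask whether the fault lies with the algorithm or with its model. Can any algorithm that uses only the information available to Push-Sum, and a comparably small state, run in polynomial time on every such network?

We prove that one can.

## 1.2 Problem Formulation

In the *averaging* problem, agent $i$ holds a number $x_i$, and all agents must obtain $\frac1n\sum_i x_i$. In the *optimization* problem, agent $i$ has a subgradient oracle for a convex function $f_i$, and the agents must solve

$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad F(x):=\frac1n\sum_{i=1}^n f_i(x).\tag{1.1}$$

All agents run the same deterministic program. They have no identifiers and cannot address individual neighbours.

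## 1.3 Related Work

**Push-Sum and its descendants.** Push-Sum is due to Kempe, Dobra and Gehrke [3]. Nedić and Olshevsky [4] used it for optimization over time-varying directed graphs. Later methods added linear convergence [6] and asynchrony [1, 2, 7, 8]. On general directed networks, the guarantees of these methods are exponential in $n$; see also the survey [5].

For time-varying *undirected* graphs that are connected in every round, much more is known. Averaging takes $O(n^2\log(1/\varepsilon))$ rounds [9]. Strongly convex optimization takes $O(\chi\sqrt\kappa\log(1/\varepsilon))$ rounds [10], where the network condition number $\chi$ is $O(n^2)$ for Metropolis weights.

**Agents with names.** With identifiers, or private random bits from which to make them, polynomial time is elementary: the inputs can be flooded one at a time [11]. Network coding speeds this up [12]. The row-stochastic method of [13] also uses identifiers, and it adds $n$ numbers to each message. Our results concern the deterministic anonymous model, where the number of agents that hold a given value cannot be found by listing them. In this model the out-degrees cannot be dispensed with [14].

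**Anonymous networks.** A standard idea, going back to graph fibrations [15], is to group indistinguishable agents and to treat the group sizes as unknowns in linear equations. We use it too.

Charron-Bost and Lambein-Monette [16] determine what out-degree information makes computable. Their algorithm for time-varying directed graphs is based on Push-Sum. History trees [17, 18] give outputs that stabilize in linear time, also on directed graphs, but their messages and states have size polynomial in $n$. Polynomial time with short messages has been achieved for undirected networks [19, 20].

For directed networks with a leader, the terminating counting algorithm in [18] takes exponential time, and a polynomial one is left open there.

## 1.4 Contributions

Assume that no messages are lost, and that the delays and the flooding time are at most $D$. We prove the following.

1. Given $D$, exact averaging of integers takes polynomial time, with six distinct messages and logarithmic extra memory (Theorem 1).
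2. If no bound is known, the outputs still become exact after polynomial time (Theorem 2).
3. Given $D$, problem (1.1) is solved with the iteration counts of centralized methods. Each iteration costs $O(n)$ floods, and there is one additive polynomial overhead (Theorem 3).
4. On synchronous networks that are always strongly connected and have a leader, the agents can count themselves and halt in polynomial time, without any prior bound (Theorem 4).

To the best of our knowledge, Theorems 1–3 are the first polynomial bounds for deterministic anonymous agents with small state on general time-varying directed networks. We know of no earlier polynomial bound for the task in Theorem 4, even with unlimited messages.

## 1.5 Proposed Algorithm

The agents are kept in classes of unknown sizes $s_1,\dots,s_k$. Each class holds an integer weight $w_b\le s_b$, initially $1$.

To test a class, the agents suppose that its weight is correct. The class broadcasts marked messages, and the agents use the weights to compare the number of copies sent with the number received. If the two numbers agree, the recipients join the senders and the test continues. If more copies appear to have been received than were sent, the supposition was false, and the weight is raised by one.

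A correct weight is never raised. A class with the smallest ratio $w_b/s_b$ always has its weight raised, unless all ratios are equal. Hence fewer than $n$ increments make the weights proportional to the sizes.

Chapter 2 describes the model. Chapters 3, 4 and 5 treat averaging, optimization and counting.

# CHAPTER 2
# System Model

## 2.1 Communication

Let $V$ be the set of agents, with $|V|=n\ge2$. As in [1], events are ordered by time-indices $t=1,2,\dots$, which the agents do not observe.

Messages are vectors of nonnegative integers. An agent's *receive-buffer* holds the entrywise sum of the messages that have been delivered to it and not yet read. At each index some agents are *activated*. An activated agent does three things:

1. It reads and clears its buffer.
2. It updates its state.
3. It broadcasts one message to its current out-neighbours, and learns how many they are.

The out-neighbours may change arbitrarily from one activation to the next. Each copy of a message is read exactly once, at a later index. Our memory bounds count the state of the program and not the buffer.

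## 2.2 Delays

A *chain* from $i$ to $j$ is a sequence of messages in which the first is sent by $i$ and the last is read by $j$. Each message after the first is sent by the reader of the previous one, at or after the activation in which that one was read.

**Assumption 1** (Communicability). *There are positive integers $\tau\le D$ with the following properties.*

1. *Every agent is activated at least once in any $\tau$ consecutive indices.*
2. *Every copy sent at index $t$ is read by index $t+D$.*
3. *For all $t$ and all $i\ne j$, there is a chain from $i$ to $j$ within $[t,t+D]$.*

**Remark.** Suppose that copies are read within $\tau'$ indices, and that the links used in any $B$ consecutive indices form a strongly connected graph. The set of agents reached from $i$ then grows at least once every $B+\tau'$ indices, so one may take $\tau=B$ and $D=n(B+\tau')$. This covers the bounded-delay model of [1] and the time-varying model of [4]. For synchronous rounds in which every graph is strongly connected, $\tau=1$ and $D=n-1$.

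## 2.3 Votes and Probes

Our algorithms use two collective operations.

In a **vote** of width $\ell$, each agent supplies a string of $\ell$ bits, and all agents learn the bitwise OR of the strings.

In a **probe** of a set $C$, with $\emptyset\ne C\ne V$, each agent knows whether it belongs to $C$. Agent $i$ obtains an integer $u_i$, and

$$\sum_{i\in V}u_i=0,\qquad u_i\ge0\ \text{ for all } i\notin C,\qquad u_i>0\ \text{ for some } i\notin C.\tag{2.1}$$

Agents that know $D$ implement these operations in *phases*. An agent enters phase $0$ at its first activation. It moves from phase $p$ to phase $p+1$ when it reads a message of phase $p+1$, or when it has already had $3D$ activations in phase $p$.

A message has three slots, one for each residue modulo $3$. The sender fills only the slot of its current phase, with a $1$ followed by $\ell$ data bits. For $\ell=1$ there are six possible messages.

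Let $t_p$ be the first index at which some agent enters phase $p$.

**Lemma 1** (Phases). *Under Assumption 1:*

1. *$3D\le t_{p+1}-t_p\le3D\tau$.*
2. *Every agent has entered phase $p$ by index $t_p+D$.*
3. *Every message of phase $p$ is read before index $t_{p+2}$.*

*Proof.* Consider first the variant in which messages carry the full phase number, and an agent jumps to the largest number it reads.

The first agent to enter phase $p+1$ does so by its timer, which gives the lower bound in (1). The timer of the first agent to enter phase $p$ gives the upper bound. Phase numbers do not decrease along a chain, so chains that start from this agent at $t_p$ give (2). By (2), messages of phase $p$ are sent no later than $t_{p+1}+D$. They are therefore read by $t_{p+1}+2D<t_{p+2}$, which is (3).

By (3), an agent in phase $p$ never reads a phase below $p-1$. By (1) and (2), it never reads one above $p+1$. Residues modulo $3$ thus identify the phase, and the two variants coincide. ∎

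**Lemma 2** (Votes and probes). *A vote takes one phase. A probe takes two phases and one data bit, and it returns integers with $|u_i|\le4nD\tau$.*

*Proof.* By Lemma 1, every activation in $J=[t_p+D,\,t_p+2D]$ takes place in phase $p$. By Assumption 1, $J$ contains a chain between any two agents.

To vote, each agent sends the OR of its own string and all strings of phase $p$ that it has read. It obtains the latter by checking which entries of the buffer are positive. The chains in $J$ carry every bit to every agent before any agent leaves phase $p$.

To probe $C$, the members of $C$ mark all their messages of phase $p$, and nothing is marked in phase $p+1$. Let $u_i$ be the number of marked copies that $i$ reads, minus the number that it sends. Agent $i$ knows the first number from its buffer and the second from its out-degrees.

By Lemma 1(3), both counts are final before any agent leaves phase $p+1$. Hence $\sum_iu_i=0$. An agent outside $C$ sends no marked copy, so its value is nonnegative. A chain in $J$ from $C$ to its complement contains a marked copy that is read outside $C$. Finally, marked messages are sent during at most $3D\tau+D\le 4D\tau$ indices, which gives the bound on $|u_i|$. ∎

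## 2.4 Brief Recap

We may now write programs as sequences of votes and probes. The choice of the next operation will depend only on the results of earlier votes, so all agents make the same choice. A program with $P$ operations takes $O(PD\tau)$ indices.

# CHAPTER 3
# Exact Averaging

## 3.1 Formulation

The agents maintain a partition $Q_1,\dots,Q_k$ of $V$ into nonempty *classes*, starting from $k=1$. Each agent stores $k$, the label of its own class, and the weight of its own class. No agent stores a table indexed by the classes. We write $s_b=|Q_b|$, and $w_b$ for the weight of $Q_b$.

**Reading a class.** Suppose that each agent holds a string $y_i$ of $\ell$ bits. To *read* $y$ from $Q_b$, the agents take a vote of width $2\ell$. Members of $Q_b$ supply $y_i$ followed by its complement, and all other agents supply zeros.

The result shows, for each position, whether some member has a $1$ there and whether some member has a $0$. If no position has both, then $y$ is constant on $Q_b$, and every agent learns its value $y_b$. Otherwise the class *splits*: the members with a $1$ in the first such position take the label $k+1$, and every agent increments $k$.

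An integer can also be read with votes of width one. The agents write it in a prefix-free binary code and use two votes per digit. They stop at the end of the codeword or at the first disagreement. Integers of absolute value at most $Y$ cost $O(\log(2+Y))$ votes, and $Y$ need not be known.

Classes are never merged, so an execution contains at most $n-1$ splits.

**Algorithm 1** Calibrate

```
start: every agent sets its weight to 1
repeat                                            {a sweep}
    for a = 1, ..., k do                          {the test of class a}
        C ← Q_a
        while C ≠ V do                            {decided by one vote}
            u ← probe of C
            read u and w from each class, accumulating σ = Σ_b w_b u_b;
                if a class splits, go to start
            if σ > 0, the members of Q_a raise their weight by 1
            if σ ≠ 0, leave the while loop
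            C ← C ∪ {i : u_i > 0}
until a sweep ends in which no weight was raised
```

**Algorithm 2** Average($x$)

```
1. Read x from each class in turn, including newly created classes.
   Repeat any read that causes a split.
2. If Calibrate has never been run, or step 1 caused a split, run it.
3. Read x and w from each class, and return (Σ_b w_b x_b) / (Σ_b w_b).
```

## 3.2 Main Results

**Theorem 1** (Exact averaging in polynomial time). *Suppose that Assumption 1 holds, that the agents know $D$, and that the inputs are integers of $\beta$ bits. Run Algorithm 2 with votes of width one. Then every agent terminates with the exact rational number $\frac1n\sum_ix_i$ within*

$$O\big((n^5\log(nD)+n\beta)\,D\tau\big)$$

*indices. The algorithm uses six distinct messages and $O(\beta+\log(nD))$ bits of memory per agent. It does not use $n$ or $\tau$.*

**Theorem 2** (Averaging without any known bound). *Suppose that Assumption 1 holds and that the inputs are integers of $\beta$ bits. There is a deterministic program, independent of $n$, $\tau$ and $D$, under which every agent's output equals $\frac1n\sum_ix_i$ at all indices after*

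$$O\big(\tau\beta\max\{n,D\}^8\big).$$

*At index $t\ge 2$, each agent stores $O(\beta+\log t)$ bits, and its messages have $O(\log t)$ binary entries.*

**Remark.** Theorem 2 uses no information about the network beyond what Push-Sum uses. As in Push-Sum, the agents do not know when their outputs have become accurate.

## 3.3 Analysis

Let $\rho_b=w_b/s_b$, and write $\rho(i)=\rho_b$ for $i\in Q_b$. Suppose that a probe is followed by reads that cause no split. Then $u$ is constant on each class, so $C$ remains a union of classes. Since $\sum_iu_i=0$, the number computed in the test of class $a$ is

$$\sigma=\sum_bw_bu_b=\sum_{i\in V}\rho(i)u_i=\sum_{i\in V}\big(\rho(i)-\rho_a\big)u_i.$$

In particular,

$$\text{if }\rho=\rho_a\text{ on }C,\text{ then}\qquad\sigma=\sum_{i\notin C}\big(\rho(i)-\rho_a\big)u_i.\tag{3.1}$$

All the $u_i$ in the last sum are nonnegative. We apply (3.1) once at a maximum of $\rho$ and once at a minimum.

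**Lemma 3** (Weights never overshoot). *Throughout Algorithm 1, $1\le w_b\le s_b$ for every $b$, except between a split and the reset that follows it.*

*Proof.* The claim holds after each reset. It suffices to show that the test of a class with $w_a=s_a$ does not raise its weight. For such a class, $\rho_a=1$ is the maximum of $\rho$.

Initially $\rho=1$ on $C=Q_a$. While this holds, (3.1) gives $\sigma\le0$. If $\sigma<0$, the test ends. If $\sigma=0$, then every agent outside $C$ with $u_i>0$ has $\rho(i)=1$, so $\rho=1$ on the enlarged set as well. Hence $\sigma$ is never positive. ∎

**Lemma 4** (A least ratio is always raised). *Suppose that $\rho$ is not constant and that $\rho_a=\min_b\rho_b$. Then the test of class $a$ either causes a split or raises $w_a$.*

*Proof.* Suppose that there is no split. Initially $\rho=\rho_a$ on $C$. While this holds, $C\ne V$, because $\rho$ is not constant. So another probe takes place, and (3.1) gives $\sigma\ge0$.

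If $\sigma=0$, then all the agents added to $C$ have $\rho(i)=\rho_a$. By (2.1), at least one class is added. This can happen only finitely often, so eventually $\sigma>0$. ∎

**Lemma 5** (Calibration). *Algorithm 1 terminates, and at termination*

$$\frac{w_b}{\sum_cw_c}=\frac{s_b}{n}\qquad(b=1,\dots,k).\tag{3.2}$$

*In any sequence of calls to Algorithm 2, with the partition kept between calls, the total cost of Algorithm 1 is $O(n^5\log(nD))$ probes and votes of width one.*

*Proof.* Fix a partition. By Lemma 3, the sum of the weights starts at $k$ and never exceeds $n$. Thus at most $n-k$ sweeps raise a weight, and at most $n$ sweeps begin before a split or termination.

A sweep has $k$ tests, and a test has at most $k-1$ probes. By Lemma 2, each probe is accompanied by $O(k\log(nD))$ votes. The work on one partition is therefore $O(n^4\log(nD))$. Every restart, and every later call, works on a strictly finer partition. There are at most $n$ partitions in all.

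The last sweep has no split and leaves all weights unchanged. By Lemma 4, $\rho$ is then constant, which is (3.2). ∎

*Proof of Theorem 1.* After step 1, the input is constant on every class, and further splits preserve this. By (3.2), step 3 returns $\sum_b s_bx_b/n$, which is the average.

Steps 1 and 3 use $O(n)$ reads of $O(\beta+\log n)$ votes each. Lemmas 1, 2 and 5 now give the time bound.

An agent stores a constant number of integers. Labels, loop indices and weights are at most $n$. The timer is at most $3D$. The numbers $u_i$ and the partial sums of $\sigma$ are polynomially bounded in $nD$. The sums in step 3 have $O(\beta+\log n)$ bits. ∎

*Proof of Theorem 2.* The agents work in *levels* $j=1,2,\dots$, and each level has its own six message entries. On entering level $j$, an agent starts the program of Theorem 1 afresh, with $2^j$ in place of $D$. It ignores messages of lower levels.

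An agent moves to level $j+1$ after $T_j=c\beta2^{8j}$ activations in level $j$, where $c$ is a large absolute constant. It also jumps to any higher level from which it reads a message. If it meets an outcome that is impossible in a correct run, or if a variable needs more than $c(\beta+j)$ bits, it suspends the program until the next level. Its output is the result of the last level that it completed.

As in Lemma 1(1), the first entries to levels $j$ and $j+1$ are between $T_j$ and $\tau T_j$ indices apart. The level at index $t$ is therefore $O(\log t)$, which gives the size bounds.

Suppose that $2^j\ge\max\{n,D\}$. Then Assumption 1 holds with $2^j$ in place of $D$. All agents enter level $j$ within $D$ indices of the first one, so Lemmas 1 and 2 apply to this level. By Theorem 1, the run takes

$$O\big((j2^{5j}+\beta2^j)\,2^{2j}\big)$$

indices. For large $c$, this is less than $T_j$, and no variable overflows. So every agent completes the level with the correct result.

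An agent that has entered such a level never returns to a lower one. Summing $\tau T_j$ up to the first such level gives the time bound. ∎

# CHAPTER 4
# Optimization

## 4.1 Formulation

**Assumption 2** (Convexity and boundedness). *Each $f_i:\mathbb R^d\to\mathbb R$ is convex, and $F$ has a minimizer $x^\star$ in $X=\{x:\|x-x_0\|\le R\}$. At any point of $X$, agent $i$ can compute a subgradient of $f_i$ with norm at most $G$. The agents know $x_0$, $R$ and $G$.*

Local computations use exact real arithmetic, as is customary, but messages remain binary vectors. Fix $0<\varepsilon\le GR$ and put $\delta=\varepsilon/(4R)$.

Suppose that all agents hold the same point $x\in X$. Each agent computes its subgradient at $x$ and rounds the coordinates to the nearest multiples of $\delta/\sqrt d$. The result is described by $d$ integers of

$$\beta=O\big(\log(2dGR/\varepsilon)\big)$$

bits each. The agents then run Algorithm 2 on these vectors, keeping the partition and the weights from earlier calls. In steps 1 and 3 they use one wide vote per read. The sum of the weights, which they learn during calibration, fixes the width needed for $w$.

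By Lemma 5, all agents obtain the same vector $\hat g(x)$, and

$$\|\hat g(x)-g\|\le\delta\quad\text{for some } g\in\partial F(x).\tag{4.1}$$

Each agent can therefore run its own copy of a centralized method, and all copies remain identical.

For general convex $F$ we use the projected subgradient method. If $F$ is $L$-smooth and $\mu$-strongly convex, with $L$ and $\mu$ known, we use the following standard form of Nesterov's method [21]. Put $\kappa=L/\mu$ and $\theta=1/(2\sqrt\kappa)$, start from $y=z=x_0$, and iterate

$$\begin{aligned}x&=\theta z+(1-\theta)y,\\ z^+&=\operatorname*{argmin}_{v\in X}\Big\{\langle\hat g(x),v\rangle+\tfrac\mu2\|v-x\|^2+\tfrac{L\theta}2\|v-z\|^2\Big\},\\ y^+&=\theta z^++(1-\theta)y.\end{aligned}\tag{4.2}$$

## 4.2 Main Results

**Theorem 3** (Optimization in polynomial time). *Suppose that Assumptions 1 and 2 hold and that the agents know $D$. Let*

$$K=\big\lceil(4GR/\varepsilon)^2\big\rceil.$$

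*If $F$ is $L$-smooth and $\mu$-strongly convex with known constants, and $\varepsilon\le LR^2$, one may instead take*

$$K=\big\lceil2\sqrt\kappa\,\ln(2LR^2/\varepsilon)\big\rceil.$$

*After $K$ subgradient evaluations per agent and*

$$O\big((nK+n^5\log(nD))\,D\tau\big)$$

*indices, all agents hold the same point $\hat x$, and $F(\hat x)-F(x^\star)\le\varepsilon$. Messages have $O(d\beta+\log n)$ bits. Each agent stores $O(d)$ numbers and $O(\log(nD))$ further bits.*

**Remark.** For synchronous networks that are always strongly connected, with $D=O(n)$, the second choice of $K$ gives

$$O\big(n^2\sqrt\kappa\log(2LR^2/\varepsilon)+n^6\log n\big)$$

rounds. The first term has the same order as the bound of [10] for time-varying undirected graphs with $\chi=\Theta(n^2)$. Here $\kappa$ is the condition number of $F$ itself, and the individual $f_i$ need not be strongly convex.

## 4.3 Analysis

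*Proof of Theorem 3.* Outside calibration, each call to Algorithm 2 uses $O(n)$ votes. By Lemma 5, calibration costs $O(n^5\log(nD))$ operations over the whole run. This gives the resource bounds. It remains to bound the error, which we do by the usual arguments, allowing for (4.1).

*Convex case.* We have $\|\hat g\|\le G+\delta\le2G$. Let $x_0,\dots,x_{K-1}$ be the iterates of the projected method with step-size $\eta=R/(2G\sqrt K)$. Since projection is nonexpansive,

$$\frac1K\sum_{j<K}\langle\hat g(x_j),x_j-x^\star\rangle\le\frac{R^2}{2\eta K}+2\eta G^2=\frac{2GR}{\sqrt K}\le\frac\varepsilon2.$$

By (4.1) and convexity, the average $\hat x$ of the iterates has error at most $\varepsilon/2+2R\delta=\varepsilon$.

*Smooth and strongly convex case.* All the points in (4.2) lie in $X$. Since $y^+-x=\theta(z^+-z)$, smoothness gives

$$F(y^+)\le F(x)+\theta\langle\nabla F(x),z^+-z\rangle+\tfrac{L\theta^2}2\|z^+-z\|^2.$$

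The function minimized by $z^+$ is $(L\theta+\mu)$-strongly convex. Comparing its values at $z^+$ and $x^\star$, and using (4.1), we get

$$\begin{aligned}&\langle\nabla F(x),z^+-x^\star\rangle+\tfrac{L\theta}2\|z^+-z\|^2+\tfrac{L\theta+\mu}2\|z^+-x^\star\|^2\\&\qquad\le\tfrac\mu2\|x-x^\star\|^2+\tfrac{L\theta}2\|z-x^\star\|^2+2R\delta.\end{aligned}$$

Multiply this by $\theta$ and add it to the preceding inequality. The inner products combine to $\theta\langle\nabla F(x),x^\star-z\rangle$, and

$$\theta(x^\star-z)=\theta(x^\star-x)+(1-\theta)(y-x).$$

We apply strong convexity to the first part and convexity to the second. This yields

$$F(y^+)+\tfrac{\theta(L\theta+\mu)}2\|z^+-x^\star\|^2\le\theta F(x^\star)+(1-\theta)F(y)+\tfrac{L\theta^2}2\|z-x^\star\|^2+2\theta R\delta.$$

Define

$$\Psi=F(y)-F(x^\star)+\tfrac{\theta(L\theta+\mu)}2\|z-x^\star\|^2.$$

Our choice of $\theta$ gives $\theta(L\theta+\mu)\le\mu$, which is equivalent to $L\theta\le(1-\theta)(L\theta+\mu)$. Hence $\Psi^+\le(1-\theta)\Psi+2\theta R\delta$.

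Initially $\Psi\le LR^2$. After $K$ steps, $\Psi\le e^{-\theta K}LR^2+2R\delta\le\varepsilon$, and we take $\hat x=y$. ∎

# CHAPTER 5
# Termination without Prior Bounds

## 5.1 Formulation

Theorems 1 and 3 need a known bound $D$, and the program of Theorem 2 never halts. We now show that one distinguished agent can find and certify such a bound.

**Assumption 3** (Synchronous network with a leader). *All agents are activated in every round, and each message is read in the following round. The graph of every round is strongly connected. Each agent knows its out-degree before it sends. Exactly one agent, the leader, starts in a distinguished state.*

The agents make *attempts* with guesses $N=2,4,8,\dots$. Attempt $N$ lasts exactly $cN^6\log_2N$ rounds, where $c$ is a large absolute constant. Its last $N$ rounds are reserved for an announcement.

At the start of an attempt all agents are *live*. The leader forms class $1$, and all other agents form class $2$. An agent that *fails* broadcasts an alarm in every round up to the announcement. An agent that reads an alarm fails.

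Votes and probes are replaced by guarded versions.

**Guarded vote** (width one). For $N$ rounds, the live agents flood the OR of their bits. For $N$ more rounds, they flood the value $r$ that the leader obtained. An agent fails if it does not receive $r$, or if its own bit is $1$ and $r=0$.

**Guarded probe** (one round). A live member of $C$ with out-degree $o$ fails if $o>N$. Otherwise it divides $N$ units of mass, sending $\lfloor N/o\rfloor$ to each out-neighbour and keeping the remainder. Let $m_i\ge0$ be the mass that agent $i$ keeps or receives. The result is

$$u_i=m_i-N\cdot\mathbf 1[i\in C].$$

Call a sweep *flat* if it is completed without a split and every $\sigma$ in it is zero.

**Algorithm 3** Attempt $N$

```
1. Run Calibrate with guarded operations, but stop only after
   N consecutive flat sweeps.
2. Read all the weights. Fail unless w_1 = 1 and W := Σ_b w_b ≤ N.
3. Wait for N + 1 rounds.
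4. If the leader is still live, it announces W in the reserved rounds.
   All agents, live or not, relay W, output it, and halt when the attempt ends.
```

An agent also fails in each of the following cases:

- Both votes on some digit of a read return $0$.
- A variable needs more than $c\log_2N$ bits.
- Steps 1–3 are unfinished when the reserved rounds begin.

The announcement is sent as the pair $(1,W)$, so that $W$ can be recovered from a sum of copies.

## 5.2 Main Results

**Theorem 4** (Counting with termination). *Under Assumption 3, and with no prior bound on $n$, all agents output $n$ and halt within $O(n^6\log n)$ rounds. Messages and states have $O(\log n)$ bits.*

**Remark.** The agents then know the valid bound $D=n-1$, and they can go on to apply Theorems 1 and 3.

## 5.3 Analysis

**Lemma 6** (A large guess succeeds). *If $N\ge n$, the leader makes an announcement in attempt $N$.*

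*Proof.* As long as no agent has failed, a flood of $N$ rounds reaches every agent. So guarded votes are ordinary votes. All out-degrees are below $N$, so guarded probes satisfy (2.1), with $|u_i|\le N^2$. Lemmas 3 and 4 therefore apply. In particular, $w_1=1$ and $W\le n$.

On a fixed partition, each completed sweep raises a weight until $\rho$ is constant. After that, (3.1) shows that every completed sweep is flat. Thus at most $n+N$ sweeps are spent on each partition, and at most $2N^2$ in all.

A sweep uses $O(N^3\log N)$ votes of $O(N)$ rounds each. For large $c$, neither the time limit nor the memory limit is reached. So no agent fails. ∎

**Lemma 7** (Every announcement is correct). *If the leader announces $W$ in attempt $N$, then $W=n$, whatever the value of $N$.*

*Proof.* The leader was live throughout steps 1–3. Every live agent has received the same sequence of vote results as the leader. Hence the live agents execute the same operations, and the live members of a class have the same weight.

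If a read from a class returns a value, then all members of the class that are still live hold that value. Indeed, a member with a different digit would have supplied a $1$ to a vote whose result was $0$. It follows that the live members of a class also agree on membership in $C$.

Consider the final $N$ flat sweeps, during which the labels and the weights do not change. Let $s_b(t)$ be the number of live members of class $b$ at time $t$. These numbers do not increase. They are positive, because in step 2 each class supplies a $1$ to some vote. Also $s_1(t)=w_1=1$.

The integer $\sum_b\min\{s_b(t),w_b\}$ is nonincreasing and lies between $1$ and $W\le N$. So there is a flat sweep during which none of its terms changes. Fix this sweep, and put

$$\lambda=\min_b\frac{\min\{s_b(t),w_b\}}{w_b}\in(0,1].$$

Throughout the sweep, $s_b(t)\ge\lambda w_b$ for every $b$. Call a class *tight* when equality holds. A tight class stays tight for the rest of the sweep.

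Some class $a$ is tight from the start of the sweep. If $\lambda<1$, take a class that attains the minimum. If $\lambda=1$, take $a=1$.

We claim that, in the test of class $a$, every class in $C$ is tight. Suppose that this holds at a time $t$ just before a probe. Let $t'$ be the time at which the subsequent reads end. Let $m_b\ge0$ be the common mass of those members of class $b$ that are live at $t'$.

These agents cannot hold more mass than was divided in the probe. Hence

$$\sum_bs_b(t')\,m_b\;\le\;N\sum_{b\text{ in }C}s_b(t)\;=\;\lambda N\sum_{b\text{ in }C}w_b\;=\;\lambda\sum_bw_bm_b,$$

where the last equality is the statement $\sigma=0$. Thus

$$\sum_b\big(s_b(t')-\lambda w_b\big)m_b\le0.$$

Every term is nonnegative, so each class with $m_b>0$ is tight at $t'$. This includes every class that is added to $C$, and the claim follows.

In a flat sweep, a test ends only when the vote on $C\ne V$ returns $0$. All live agents, and hence all classes, then belong to $C$. So all classes are tight. Class $1$ shows that $\lambda=1$, and therefore exactly $W$ agents are live at that time.

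Suppose that $n>W$. Then some agent has failed. In each later round, as long as a live agent remains, strong connectivity gives an edge from a failed agent to a live one, and the latter fails on reading the alarm. Since $W\le N$, the leader would fail by the end of step 3. This is a contradiction, so $n=W$. ∎

*Proof of Theorem 4.* By Lemma 6, an announcement is made no later than in the first attempt with $N\ge n$. That attempt has $N<2n$. By Lemma 7, the first announcement satisfies $W=n\le N$, so it reaches every agent during the reserved rounds.

The lengths of the attempts add up to $O(n^6\log n)$. States and messages consist of a constant number of integers, each of $O(\log n)$ bits. ∎

# CHAPTER 6
# Summary and Extensions to Future Work

The exponential convergence time of Push-Sum is not forced by its model. Under lossless communication and bounded delays, deterministic anonymous agents can average and optimize in polynomial time with small states. They need no information about their neighbours other than their out-degrees and the sums in their buffers.

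These results establish what is possible, and the algorithms are not tuned for practice. Calibration costs $O(n^5\log(nD))$ floods, and we have no matching lower bound. Every phase also runs at the pace of the delay bound, so a single stalling agent slows down all the others. It remains open whether the exponent can be reduced substantially, and whether the dependence on the worst-case delay can be replaced by a dependence on typical delays.
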